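\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\sw}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\best}{\mathsf{Best}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\App}{\mathcal{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf The Distortion of Multiwinner Voting with\\ Personalized Thresholds in Large Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

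\begin{document}
\maketitle

\begin{abstract}
We consider the election of $k$ out of $m$ candidates by $n$ voters who have unit-sum utilities and evaluate committees through a common, known, monotone symmetric norm. Each voter reveals only which candidates reach each of $t$ utility thresholds. With constantly many fixed thresholds, the distortion is known to be polynomial in $m$, even for $k=1$. We show that drawing the thresholds independently for each voter removes all dependence on $m$, provided that $n$ is at least a sufficiently large constant times $mk^4\log^3m$. In such electorates, every norm admits a one-round rule with distortion $O(\Gamma)$, where
\[
\Gamma=1+\frac{\Lambda}{t^2}+\Big(\frac{\Lambda}{t}\Big)^{2/3}
\qquad\text{and}\qquad \Lambda=\lfloor\log_2k\rfloor+1 .
\]
Both exponents are optimal: for $m\ge k^2$, some norm forces distortion $\Omega(\Gamma/\log^2(2\Gamma))$ on every rule, including adaptive ones. For $\ell_p$ utility we achieve distortion $O((1+\Lambda/t^2)^{(p-1)/p^2})$, which for $m\ge k^2$ is optimal up to a factor $O(\log^{1/4}(2\Lambda))$. The proofs connect distortion to polynomial approximation. A large electorate can evaluate polynomials of degree $t$ in the answers of a voter, and this allows a classical voting rule to inherit the speedup of quantum search.
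\end{abstract}

\section{Introduction}
A voting rule rarely sees the utilities of the voters. It sees their ballots, and its \emph{distortion} is the worst-case factor by which the welfare of its outcome falls short of the optimum \citep{PR06,AFSV21}. A \emph{threshold approval} ballot asks a voter to mark every candidate whose utility reaches a given value. Asking for several thresholds reveals more, at a higher cost to the voter, and the basic problem is to find the best distortion that $t$ thresholds can achieve.

\citet{LNV26} posed this problem for the election of a committee of $k$ out of $m$ candidates, where a voter's utility for a committee is a monotone symmetric norm of her utilities for its members. They used $t$ fixed thresholds, shared by all voters, and obtained distortion $O(m^{1/t})$ with deterministic rules and $O(\min\{m^{1/(t+1)},m/k\})$ with randomized rules. For constant $k$ these bounds cannot be improved, no matter how many voters there are. They asked whether adaptive or voter-specific thresholds lead to a better tradeoff.

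For additive utility, independent random thresholds are known to give nearly optimal welfare in a large electorate \citep{BDG18}. Additive welfare is linear, so the answers of different voters to different thresholds can simply be added. This argument fails for other norms, including the Euclidean norm. The welfare then depends on how the answers of \emph{the same voter} to different thresholds fit together, and no voter answers more than $t$ of them. The question of this paper is \emph{how far many voters with few thresholds each can substitute for many thresholds per voter}.

\subsection{Our Contribution}
We call an electorate \emph{large} if $n\ge C_0mk^4\log^3m$, where $C_0$ is an absolute constant, and we write
\[
\Lambda\coloneqq\lfloor\log_2k\rfloor+1,\qquad
\Gamma\coloneqq1+\frac{\Lambda}{t^2}+\Big(\frac{\Lambda}{t}\Big)^{2/3}.
\]
For large electorates with $m\ge k^2$, we determine the optimal distortion up to powers of $\log\log k$, both for the worst-case norm and for every $\ell_p$ norm. Table~\ref{tab} lists the bounds.

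\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Committee utility & Upper bound (one round) & Lower bound (all rules, $m\ge k^2$)\\
\hline
Worst-case norm & $O(\Gamma)$ & $\Omega\big(\Gamma/\log^2(2\Gamma)\big)$\\
$\ell_p$, $1<p<\infty$ & $O\big((1+\Lambda/t^2)^{(p-1)/p^2}\big)$ & $\Omega\big((\Lambda/(t^2\log(2\Lambda)))^{(p-1)/p^2}\big)$\\
\hline
\end{tabular}
\caption{Distortion with $t$ thresholds per voter in large electorates. All constants are absolute.}
\label{tab}
\end{table}

In Section~\ref{sec:upper} we give, for every norm, a rule with distortion $O(\Gamma)$ in large electorates. It draws the thresholds of each voter independently, before seeing any answer. It rests on the observation that a sum of terms, each involving at most $t$ thresholds, can be estimated by assigning different terms to different voters. The terms may be negative, so the rule can use low-degree polynomials that no procedure applied to a single voter could evaluate. We obtain a suitable polynomial from a quantum search algorithm, although the rule itself is classical. This gives the quadratic decay $\Lambda/t^2$, which dominates up to $t=\Lambda^{1/4}$, and the slower decay $(\Lambda/t)^{2/3}$ beyond that point.

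In Section~\ref{sec:lower} we show that both regimes are unavoidable, up to a factor $O(\log^2(2\Gamma))$, even if the rule interrogates the voters adaptively. In particular, in large electorates with $m\ge k^2$, constant distortion for all norms requires, and is achieved by, $\Theta(\Lambda)$ thresholds. The main step is a gap amplification for indistinguishable distributions that yields the exponent $2/3$. We also show that the thresholds have to be random. If they are voter-specific and adaptive but chosen deterministically, the distortion for constant $t$ stays polynomial in $m$, already for $k=1$.

In Section~\ref{sec:lp} we turn to $\ell_p$ utility, for which $O(\sqrt\Lambda)$ thresholds give constant distortion in large electorates. The exponent $(p-1)/p^2$ is the product of two exponents. Welfare can be estimated within a factor $\Delta=O((1+\Lambda/t^2)^{1-1/p})$, and a greedy rule loses only $O(\Delta^{1/p})$. The exponent vanishes as $p$ tends to $1$ or to $\infty$. Accordingly, for non-increasing ordered weighted averages, which include these two limits, one threshold gives distortion tending to $1$ as $n$ grows (Proposition~\ref{prop:owa}).

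\subsection{Related Work}
We take the utility model and the idea of rounding utilities to geometric thresholds from \citet{LNV26}. Their guarantees hold for every $n$, while ours need a large electorate. \citet{BNPS21} introduced threshold approval votes in participatory budgeting, where one common random threshold gives distortion $O(\log^2m)$ for additive utilities. Independent thresholds were introduced by \citet{BDG18}, and Proposition~\ref{prop:owa} is a direct extension of their idea. \citet{BKP26} recently bounded the total number of value queries needed in large single-winner elections. In these three papers the welfare is linear in the utilities. \citet{MPSW19} and \citet{MSW20} measured the cost of elicitation in bits instead of thresholds.

A separate literature asks what can be learned by putting a few questions to each of many voters. \citet{HKPTW23} studied proportional representation in this way, and \citet{GHKV26} took a moment-based approach to linear utilities. \citet{HHT24} characterized the scoring rules that are computable from rankings of $t$ candidates. Their impossibility proofs hide a winner among indistinguishable profiles, and Lemma~\ref{lem:districts} follows the same plan for committees.

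Symmetric norms can be approximated by ordered norms within a logarithmic factor \citep{CS19,PRS23}, which already suggests our bound for $t=1$. \citet{PRS23} also showed that this factor is nearly optimal. Our version of the approximation uses the factorization argument of \citet{Loz69}. \citet{Bar03} approximated a \emph{power} of a norm by a polynomial, whereas a sum over voters requires an approximation of the norm itself.

The quadratic savings for polynomials go back to \citet{LN90} and \citet{NS94}. Their link to quantum queries is due to \citet{BBCMW01}; see \citet{KLW15} for computation in expectation. Our lower bounds use the equivalence of approximate degree and bounded indistinguishability \citep{BIVW16}, a variant of the dual polynomial of \citet{Spa08}, and block composition of dual polynomials, as surveyed by \citet{BT22}. The amplification step is inspired by distance amplification for codes \citep{ABNNR92}.

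\section{Model}\label{sec:model}
We write $[r]=\{1,\dots,r\}$ and $\log=\log_2$. Constants in asymptotic notation are absolute; in particular, they do not depend on $t$, $p$, or the norm. Note that $k<2^\Lambda\le2k$.

\subsection{Utilities and Committee Welfare}
There are $n$ voters and a set $\C$ of $m\ge2$ candidates. Voter $i$ has utilities $u_i\colon\C\to[0,1]$ that sum to one. A \emph{committee} is a set of $k\le m$ candidates. For a vector $x$ and a set $W$, let $x^W$ agree with $x$ on $W$ and vanish elsewhere.

We fix a norm $\norm{\cdot}$ on $\R^m$ that is monotone on non-negative vectors, invariant under permutations of the coordinates, and equal to $1$ on the standard basis vectors. The word ``norm'' always includes these properties. They imply $\norm{x}_\infty\le\norm{x}\le\norm{x}_1$ for $x\ge0$. The welfare of $W$ is
\[
\sw(W)\coloneqq\sum_{i\in[n]}\norm{u_i^W}.
\]
Let $W^*$ be a committee of maximum welfare, let $\opt\coloneqq\sw(W^*)$, and let $L\coloneqq\norm{\ones_{[k]}}\ge1$. We use the following bound from \citet[Equation~(1)]{LNV26}, which comes from considering a uniformly random committee:
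\begin{equation}\label{eq:base}
\opt\ge\frac{nL}{m}\ge\frac nm .
\end{equation}

\subsection{Committee Rules and Distortion}
When voter $i$ is asked the threshold $\tau\in(0,1]$, she answers with the set $\App_i(\tau)\coloneqq\{c:u_i(c)\ge\tau\}$. A \emph{$t$-threshold rule} knows $n$, $m$, $k$, and the norm. It asks each voter at most $t$ thresholds and then returns a committee. It may be randomized, and each question may depend on all earlier answers of all voters. It is a \emph{one-round} rule if the threshold sets of the voters are drawn in advance, independently and from a common distribution.

For given $n,m,k$, the \emph{distortion} of a rule is the supremum of $\opt/\E[\sw(W)]$ over all utility profiles, where $W$ is the returned committee. The profile is fixed before the rule makes its random choices. We do not restrict running time. The electorate is \emph{large} if $n\ge C_0mk^4\log^3m$, for a sufficiently large absolute constant $C_0\ge1$.

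\subsection{Degree and Indistinguishability}
A real function on a finite product set has \emph{degree at most $t$} if it is a sum of functions that each depend on at most $t$ coordinates. On $\{0,1\}^R$ this is the usual degree of a multilinear polynomial. Two distributions on $\{0,1\}^R$ are \emph{$t$-indistinguishable} if they have the same marginal on every set of at most $t$ coordinates. Equivalently, they give the same expectation to every function of degree at most $t$.

\section{Upper Bounds}\label{sec:upper}
We first show that a large electorate can estimate low-degree functions of the answers. We then construct such a function that approximates the norm.

\subsection{Estimable Scores and Preliminary Bounds}
A \emph{score} is a real function $P(u,W)$ of a utility function $u$ and a set $W$ of at most $k$ candidates. We write $P(W)\coloneqq\sum_iP(u_i,W)$. The score is \emph{$(t,K)$-estimable} if there is a random seed, independent of $u$ and $W$, that specifies at most $t$ thresholds, together with a function $\widehat P(W)$ of the seed, the answers, and $W$, such that
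\[
\E[\widehat P(W)]=P(u,W)\qquad\text{and}\qquad|\widehat P(W)|\le K\norm{u^W}\qquad\text{for all }u,W.
\]
Estimability is preserved by non-negative combinations. If each $P_a$ is $(t,K_a)$-estimable and $\lambda_a\ge0$, then $\sum_a\lambda_aP_a$ is $(t,K)$-estimable with $K=\sum_a\lambda_aK_a$. Indeed, we can pick $a$ with probability $\lambda_aK_a/K$ and return $(K/K_a)\widehat P_a$.

\begin{lemma}\label{lem:sample}
Let $P$ be $(t,K)$-estimable, let $0<\varepsilon\le1/2$, and suppose that $n\ge2\varepsilon^{-2}K^2m\ln(2(m+1)^k/\varepsilon)$. If the voters receive independent seeds, then with probability at least $1-\varepsilon$,
\[
\Big|\sum_i\widehat P_i(W)-P(W)\Big|\le\varepsilon\,\opt\qquad\text{for all $W$ with }|W|\le k.
\]
\end{lemma}

\begin{proof}
Fix $W$. Since $\norm{u_i^W}\le1$, we have $\sum_i\norm{u_i^W}^2\le\sw(W)\le\opt$. By Hoeffding's inequality and \eqref{eq:base}, the estimate for $W$ fails with probability at most
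\[
2\exp\Big(-\frac{\varepsilon^2\opt}{2K^2}\Big)\le2\exp\Big(-\frac{\varepsilon^2n}{2K^2m}\Big).
\]
A union bound over the at most $(m+1)^k$ sets completes the proof.
\end{proof}

Our two main upper bounds use this lemma with $K=O(\sqrt k\log m)$ and $\varepsilon=\Omega(1/k)$. The constant $C_0$ is chosen so that large electorates meet its hypothesis in both cases.

We next discretize the utilities. Let $J$ be the least integer with $J\ge\log(2m)$ such that $\Lambda$ divides $J+1$, so that $J=O(\log m)$. We call the elements of $\J\coloneqq\{0,\dots,J\}$ \emph{levels}. Level $j$ corresponds to the threshold $2^{-j}$. Omitting the index of the voter, define the \emph{virtual utility}
\[
u'(c)\coloneqq\sum_{j\in\J}2^{-j-1}\,\ones[u(c)\ge2^{-j}].
\]
Then $u'\le u$. If $u(c)\ge2^{-J}$, the first non-zero term of this sum is already at least $u(c)/4$. Thus $u\le4u'+1/(2m)$ in every coordinate, and the following lemma applies to $u'$.

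\begin{lemma}\label{lem:round}
If non-negative vectors $\tilde u_i$ satisfy $u_i\le4\tilde u_i+1/(2m)$ in every coordinate, then $\sum_i\norm{\tilde u_i^{W^*}}\ge\opt/8$.
\end{lemma}

\begin{proof}
The triangle inequality gives $\opt\le4\sum_i\norm{\tilde u_i^{W^*}}+nL/(2m)$. By \eqref{eq:base}, the last term is at most $\opt/2$.
\end{proof}

For a voter and a set $W$, let $N_j\coloneqq|W\cap\App(2^{-j})|$. One threshold reveals $N_j$ for every $W$. Define
\[
h_j\coloneqq2^{-j-1}\ones_{[N_j]},\qquad h(S)\coloneqq\sum_{j\in S}h_j\quad\text{for }S\subseteq\J .
\]
These vectors are non-increasing, and they make sense for arbitrary counts $N_j\in\{0,\dots,k\}$. For the counts of an actual voter the approval sets are nested, so $h(\J)$ is a rearrangement of $(u')^W$ and $\norm{h(S)}\le\norm{u^W}$ for every $S$. If $j_0$ is the first level with $N_{j_0}>0$, then $k<2^\Lambda$ gives
\begin{equation}\label{eq:tail}
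\sum_{j>j_0+\Lambda}\norm{h_j}_1\le k\,2^{-j_0-\Lambda-1}\le2^{-j_0-1}.
\end{equation}
So only about $\Lambda$ levels matter to a given voter, which is why our bounds depend on $k$ and not on $m$.

\begin{lemma}\label{lem:degree}
Let $S\subseteq\J$, and let $Q\colon\{0,\dots,k\}^S\to\R$ have degree at most $t$. If $|Q(N)|\le A\norm{h(S)}$ for all $N\in\{0,\dots,k\}^S$, then the score $Q((N_j)_{j\in S})$ is $(t,4^{|S|}A)$-estimable.
\end{lemma}

\begin{proof}
For $T\subseteq S$, let
\[
g_T(N)\coloneqq\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}Q(N^{T'}).
\]
This function depends only on the coordinates in $T$, and $Q=\sum_{T\subseteq S}g_T$ by M\"obius inversion. If $|T|>t$, every function of at most $t$ coordinates ignores some element of $T$, so its alternating sum cancels. Hence $g_T=0$ in this case. Moreover, $|g_T(N)|\le2^{|S|}A\norm{u^W}$.

Draw $T\subseteq S$ uniformly. If $|T|\le t$, ask the thresholds of the levels in $T$ and return $2^{|S|}g_T(N)$. Otherwise return $0$. This estimator is unbiased and has the required bound.
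\end{proof}

\subsection{A Rule for Arbitrary Norms}
The next lemma gives each level an \emph{importance} $\beta_j$ that depends only on $N_j$. The sum of the importances bounds the norm from below, and their maximum bounds it from above.

\begin{lemma}\label{lem:weights}
There is a function $w\colon\{0,\dots,k\}\to\R_{\ge0}$ such that $\beta_j\coloneqq2^{-j-1}w(N_j)$ satisfies, for all counts and all non-empty $S\subseteq\J$,
\[
\frac1\Lambda\sum_{j\in S}\beta_j\le\norm{h(S)}\le4\max_{j\in S}\beta_j .
\]
\end{lemma}

\begin{proof}
Let $r$ range over $\{0,\dots,\Lambda-1\}$. Put $I_0=\{1\}$ and $I_r=\{2^{r-1}+1,\dots,2^r\}$ for $r\ge1$, and define $G(y)\coloneqq\norm{\sum_ry_r\ones_{I_r}}$ for $y\ge0$. Let $x\coloneqq h(S)$ and $y_r\coloneqq x_{2^r}$. Since $x$ is non-increasing, $G(y)\le\norm x$. The entries of $x$ in positions $2^r,\dots,2^{r+1}-1$ are at most $y_r$, and there are at most $2|I_r|$ of them. Hence $x$ is a sum of two vectors, each dominated by a rearrangement of $\sum_ry_r\ones_{I_r}$. This gives $\norm x\le2G(y)$.

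Let $a$ maximize $\prod_ra_r$ over the compact convex set $\{a\ge0:G(a)\le1\}$. All $a_r$ are positive. For every $a'$ in this set, the derivative of $\sum_r\ln a_r$ in the direction $a'-a$ is non-positive, so $\sum_ra'_r/a_r\le\Lambda$. By homogeneity and monotonicity,
\[
\frac1\Lambda\sum_r\frac{y_r}{a_r}\le G(y)\le\max_r\frac{y_r}{a_r}.
\]
Set $w(N)\coloneqq\sum_{r:\,2^r\le N}1/a_r$. Since $y_r=\sum_{j\in S:\,N_j\ge2^r}2^{-j-1}$, we get $\sum_ry_r/a_r=\sum_{j\in S}\beta_j$, which proves the lower bound. If $y_r>0$, let $j$ be the first level of $S$ with $N_j\ge2^r$. Then $y_r\le2^{-j}$ and $1/a_r\le w(N_j)$, so $y_r/a_r\le2\beta_j$. This proves the upper bound.
\end{proof}

If many levels are important, the sum in Lemma~\ref{lem:weights} approximates the norm well, and it has degree one. If few are important, we have to locate them. For this we use a known result on quantum search.

\begin{fact}[\citealp{DHHM06,BBCMW01}]\label{fact:quantum}
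There is an absolute constant $C_1$ with the following property. Let $1\le d\le s$, let $\Sigma$ be a finite set, and let $\beta_1,\dots,\beta_s\colon\Sigma\to\R$. There are functions $\pi_I\colon\Sigma^s\to[0,1]$ of degree at most $C_1\sqrt{sd}$, indexed by the sets $I\subseteq[s]$ with $|I|\le d$, such that $\sum_I\pi_I=1$. Moreover, $\pi_I(N)\ge1/2$ whenever $I$ consists of the $d$ indices with the largest values $\beta_j(N_j)$, with ties broken by index.
\end{fact}

Here $\pi_I$ is the probability that the algorithm of \citet{DHHM06} for finding the $d$ smallest values of a function outputs $I$, when applied to the values in reverse order. That algorithm makes $O(\sqrt{sd})$ quantum queries. Each query raises the degree of the amplitudes by at most one, so the output probabilities have degree at most twice the number of queries \citep{BBCMW01}. We use nothing else about quantum computation.

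\begin{lemma}\label{lem:score}
For every norm and every $t\ge1$, there are a number $D=\Theta(\Gamma)$ with $D\ge4$ and a $(t,O(\sqrt k\log m))$-estimable score $P$ such that
\[
\frac{\norm{(u')^W}}{8D}\le P(u,W)\le4\norm{(u')^W}\qquad\text{for all }u,W.
\]
\end{lemma}

\begin{proof}
Let $D\coloneqq C_2\Gamma$ for a sufficiently large constant $C_2\ge4$. Write $F\coloneqq\norm{h(\J)}=\norm{(u')^W}$ and $\Phi\coloneqq\frac1\Lambda\sum_{j\in\J}\beta_j$. By Lemma~\ref{lem:weights}, $F/(4\Lambda)\le\Phi\le F$ and $\beta_j/\Lambda\le\norm{h_j}$. Applying Lemma~\ref{lem:degree} to each term shows that $\Phi$ is $(1,4(J+1))$-estimable. If $D>\Lambda$, we take $P=\Phi$.

Assume now that $D\le\Lambda$. Set $s\coloneqq\lceil\Lambda/D\rceil\le2\Lambda/D$ and $d\coloneqq\lceil4\Lambda/D^2\rceil\le s$. For a set $S$ of $s$ levels, apply Fact~\ref{fact:quantum} to their importances and define
\[
Q_S\coloneqq\sum_{I\subseteq S,\ |I|\le d}\pi_I\cdot\norm{h(I)}.
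\]
Then $0\le Q_S\le\norm{h(S)}$, and $Q_S$ has degree at most $C_1\sqrt{sd}+d\le(C_1+1)\sqrt{sd}$. This is at most $t$ for large $C_2$, because
\[
sd\le\frac{2\Lambda}D+\frac{8\Lambda^2}{D^3}\le\Big(\frac2{C_2}+\frac8{C_2^3}\Big)t^2 .
\]
Divide $\J$ into \emph{windows} of $\Lambda$ consecutive levels, and let
\[
P\coloneqq\Phi+\sum_{\text{windows }V}\E_{S\subseteq V}[Q_S],
\]
where $S$ is a uniformly random subset of $V$ of size $s$. Since $4^s\le4\cdot4^{\Lambda/4}\le4\sqrt{2k}$, Lemma~\ref{lem:degree} shows that $P$ is $(t,O(\sqrt k\log m))$-estimable. If $F=0$ then $P=0$, so we assume $F>0$.

For the upper bound, each window $V$ contributes at most $\norm{h(V)}\le F$. At most two windows meet $\{j_0,\dots,j_0+\Lambda\}$. Earlier windows contribute nothing, and by \eqref{eq:tail} the later ones contribute at most $2^{-j_0-1}\le F$ in total. Hence $P\le4F$.

For the lower bound, let $H\coloneqq\{j:\beta_j>F/8\}$. If $|H|\ge\Lambda/D$, then already $\Phi\ge F/(8D)$. Suppose that $|H|<\Lambda/D$. Lemma~\ref{lem:weights} gives $\norm{h(\J\setminus H)}\le F/2$, so $\norm{h(H)}\ge F/2$.

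In each window $V$, draw $S$ and then draw $I_V\subseteq S$ with probabilities $\pi_I$. Fix $j\in H\cap V$. It lies in $S$ with probability $s/\Lambda\ge1/D$. Given this event, the expected number of other elements of $H$ in $S$ is at most $|H|s/\Lambda\le2\Lambda/D^2\le d/2$. By Markov's inequality, there are fewer than $d$ of them with probability at least $1/2$. In that case $j$ is among the $d$ most important levels of $S$, and $j\in I_V$ with probability at least $1/2$. Thus $\Pr[j\in I_V]\ge1/(4D)$. By convexity and monotonicity of the norm,
\[
P\ge\sum_V\E\norm{h(I_V)}\ge\Big\lVert\sum_V\E[h(I_V)]\Big\rVert\ge\frac{\norm{h(H)}}{4D}\ge\frac F{8D}.\qedhere
\]
\end{proof}

The rule maximizes the estimated total score.

\begin{algorithm}[H]
\caption{$\mathrm{Pers}_P$}
\begin{algorithmic}[1]
\Require An estimable score $P$
\State Draw an independent seed for every voter, and ask her the thresholds that it specifies
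\State \Return a committee $W$ that maximizes $\sum_i\widehat P_i(W)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every norm, every $k\in[m]$, and every $t\ge1$, there is a one-round $t$-threshold rule with distortion $O(\Gamma)$ in large electorates.
\end{theorem}

\begin{proof}
Run $\mathrm{Pers}_P$ with the score of Lemma~\ref{lem:score}. Let $\varepsilon\coloneqq1/(256D)$, which is $\Omega(1/k)$ because $\Gamma\le3\Lambda\le3k$. By Lemmas~\ref{lem:sample}, \ref{lem:round} and~\ref{lem:score}, with probability at least $1/2$ the returned committee satisfies
\[
4\,\sw(W)\ge P(W)\ge P(W^*)-2\varepsilon\,\opt\ge\frac{\opt}{64D}-\frac{\opt}{128D}=\frac{\opt}{128D}.
\]
The distortion is therefore $O(D)=O(\Gamma)$.
\end{proof}

\subsection{Consequences and Special Cases}
Taking $t=1$ and $t=\Lambda$ gives the two ends of the tradeoff.

\begin{corollary}\label{cor:ends}
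In large electorates, every norm admits distortion $O(\Lambda)$ with one threshold per voter, and constant distortion with $\Lambda$ thresholds per voter.
\end{corollary}

Some norms have degree one exactly. An \emph{ordered weighted average} (OWA) with weights $1=w_1\ge\dots\ge w_k\ge0$ multiplies the $r$-th largest selected utility by $w_r$ and adds the results. Additive, best-representative, and top-$r$ utilities are of this form.

\begin{proposition}\label{prop:owa}
There is an absolute constant $C$ such that, for every OWA utility, every $0<\varepsilon\le1/8$, and every $n\ge C\varepsilon^{-2}mk\log^3(m/\varepsilon)$, some one-round rule with one threshold has distortion at most $1+8\varepsilon$.
\end{proposition}

\begin{proof}
Let $\bar w(r)\coloneqq w_1+\dots+w_r$. Then $\norm{u^W}=\int_0^1\bar w(|W\cap\App(\tau)|)\,d\tau$. Let $P(u,W)$ be the same integral over $[\varepsilon/m,1]$. By \eqref{eq:base}, we have $0\le\sw(W)-P(W)\le\varepsilon nL/m\le\varepsilon\,\opt$.

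Put $K\coloneqq\ln(m/\varepsilon)$, draw $\tau\in[\varepsilon/m,1]$ with density $1/(K\tau)$, and return $K\tau\,\bar w(|W\cap\App(\tau)|)$. This estimator is unbiased and lies between $0$ and $K\norm{u^W}$. By Lemma~\ref{lem:sample}, $\mathrm{Pers}_P$ has expected welfare at least $(1-\varepsilon)(1-3\varepsilon)\opt\ge\opt/(1+8\varepsilon)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first show that personalized thresholds do not remove the polynomial dependence on $m$ unless they are random. We then prove the lower bound that complements Theorem~\ref{thm:upper}.

\subsection{Deterministic Thresholds}
Let $H_m$ be the $m$-th harmonic number.

\begin{proposition}\label{prop:det}
Let $k=1$ and let $n$ be a multiple of $m$. Consider a $t$-threshold rule that chooses its questions deterministically, possibly adaptively, and may choose the winner at random. Its distortion is at least
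\[
\frac{(t+1)\big((m+1)^{1/(t+1)}-1\big)}{2H_m}.
\]
\end{proposition}

\begin{proof}
Assign each cyclic shift of a fixed ranking to $n/m$ voters, with utility $1/(rH_m)$ in position $r$. Every candidate has welfare $n/m$. Run the rule, and let $p_c$ be the probability that it selects $c$. The answers of a voter cut her ranking into intervals $(r_{j-1},r_j]$, where $0=r_0\le\dots\le r_{t+1}=m$.

For a candidate $c$, form a new profile by swapping $c$, in every ranking, with the first candidate of its interval. No answer changes, so the rule behaves as before. Let $X_c\le n$ be the new welfare of $c$. All other candidates still have welfare at most $n/m$. If the distortion is $D$, then $X_c\le D(n/m+p_cn)$, and hence $\sum_cX_c\le2Dn$. By the AM--GM inequality, each voter contributes to $\sum_cX_c$ the amount
\[
\frac1{H_m}\sum_{j=1}^{t+1}\Big(\frac{r_j+1}{r_{j-1}+1}-1\Big)\ge\frac{(t+1)\big((m+1)^{1/(t+1)}-1\big)}{H_m}.\qedhere
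\]
\end{proof}

\subsection{Arbitrary Rules}
From now on, in all lower bounds, the electorate is large and $m\ge k^2$. We may also assume that $k$ exceeds a sufficiently large absolute constant, since otherwise the claimed bounds follow from the distortion being at least $1$.

\medskip
\noindent{\bf Hiding a good committee.}
We encode a bit string in a utility function so that each threshold reveals at most one bit. Let $R\ge1$ and $B\ge2$, and let $s_1,\dots,s_R$ be integers with
\begin{equation}\label{eq:sizes}
s_j\ge B^j\quad\text{for all }j,\qquad\sum_{j}s_j\le\sqrt k.
\end{equation}
Fix disjoint groups of coordinates in $[k]$ of sizes $s_1,\dots,s_R$. For $z\in\{0,1\}^R$, let $x(z)$ equal $B^{-j}$ on group $j$ if $z_j=1$, and $B^{-j-1}$ on group $j$ if $z_j=0$. All other coordinates are zero. For distributions $\mu_0,\mu_1$ on $\{0,1\}^R$ and $\iota\in\{0,1\}$, define
\[
\psi_\iota(r)\coloneqq\E\,\norm{x(z)^Z},
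\]
where $z\sim\mu_\iota$ and $Z$ is an independent uniformly random subset of $[k]$ of size $r$.

\begin{lemma}\label{lem:districts}
Suppose that \eqref{eq:sizes} holds, that $\mu_0$ and $\mu_1$ are $t$-indistinguishable, and that $M\in[\Lambda]$. Then every $t$-threshold rule has distortion at least $\psi_1(k)/(A+k^{-1/4})$, where
\[
A\coloneqq\max_{k_1+\dots+k_M\le k}\ \sum_{a=1}^M\Big(\psi_0(k_a)+\frac{\psi_1(k_a)}M\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sizes}, $R\le\Lambda$ and $B^{-R-1}\ge1/k$. Let $d\coloneqq\lfloor k^2/(2R)\rfloor$ and $\eta\coloneqq\sqrt k/d$, so that
\[
(R+1)\eta=O(\Lambda^2k^{-3/2})<1/k.
\]
Choose pairwise disjoint \emph{districts} $\C_1,\dots,\C_M$ of $k$ candidates each and \emph{padding groups} $E_1,\dots,E_R$ of $d$ candidates each. They fit because $Mk+Rd\le k^2\le m$.

Draw a hidden index $a^*\in[M]$ uniformly. Given $a^*$, generate the voters independently as follows. A voter picks a uniformly random $a\in[M]$. She draws $z\sim\mu_1$ if $a=a^*$, and $z\sim\mu_0$ otherwise. She assigns the values $x(z)$ to $\C_a$ through a uniformly random bijection from $[k]$. Every candidate in $E_j$ receives the value
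\[
j\eta+(1-z_j)\frac{s_j(B^{-j}-B^{-j-1})}{d}\ \in\ [\,j\eta,(j+1)\eta\,),
\]
and all remaining candidates receive zero. The padding group $E_j$ compensates exactly for group $j$, so the sum $\sigma$ of the values does not depend on any random choice. Also $\sigma\le\sqrt k+R(R+1)\sqrt k\le k$. The utilities are the values divided by $\sigma$.

Each of the $2R$ groups has a low and a high value. Whether the group is approved at threshold $\tau$ depends on its bit only if $\sigma\tau$ is above the low value and at most the high value. These $2R$ half-open intervals are pairwise disjoint. Thus the answer to $\tau$ is determined by $a$, the bijection, and at most one bit of $z$, whose index depends only on $\tau$. By indistinguishability, the joint distribution of a voter's answers to any $t$ fixed thresholds does not depend on $a^*$.

Now fix the internal randomness of the rule. Given $a^*$, the probability of a complete sequence of questions and answers is a product over the voters. Each factor is the probability of given answers to at most $t$ given thresholds, so the product does not depend on $a^*$. Hence the returned committee is independent of $a^*$.

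For a fixed committee $W$, let $V(W,a^*)\coloneqq\E[\sigma\,\sw(W)/n\mid a^*]$ and $k_a\coloneqq|W\cap\C_a|$. By the triangle inequality,
\[
V(W,a^*)\le\frac1M\Big(\sum_{a}\psi_0(k_a)+\psi_1(k_{a^*})\Big)+k(R+1)\eta .
\]
The average of the right-hand side over $a^*$ is at most $A/M+O(\Lambda^2k^{-1/2})$.

The returned committee may be correlated with the sampled voters, so we also need a bound that is uniform in $W$. Given $a^*$, the quantity $\sigma\,\sw(W)/n$ is an average of $n$ independent variables in $[0,k]$. Hoeffding's bound on the expected maximum over at most $m^k$ committees gives
\[
\E\max_W\Big(\frac{\sigma\,\sw(W)}n-V(W,a^*)\Big)\le k\sqrt{\frac{k\ln m}{2n}}\le k^{-1/2}.
\]
Therefore the returned committee satisfies
\[
\frac{M\sigma}n\,\E[\sw(W)]\le A+O(\Lambda^3k^{-1/2})\le A+k^{-1/4}.
\]
The committee $\C_{a^*}$ shows that $\frac{M\sigma}n\E[\opt]\ge\psi_1(k)$. A rule with distortion $D$ satisfies $\E[\opt]\le D\,\E[\sw(W)]$, and the claim follows.
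\end{proof}

A rule may hedge by taking a few candidates from every district. We now build norms for which a fraction of a district is worth only about that fraction of its value. For an integer $b\ge2$, a \emph{$(t,b)$-gap instance of length $R$} consists of $t$-indistinguishable distributions $\mu_0,\mu_1$ on $\{0,1\}^R$ and a finite set $\mathcal A$ of probability vectors in $\R^R$, such that $G(z)\coloneqq\max_{\alpha\in\mathcal A}\langle\alpha,z\rangle$ satisfies
\[
\E_{\mu_1}[G]\ge\frac12\qquad\text{and}\qquad\E_{\mu_0}[G]\le\frac{13}b .
\]

\begin{lemma}\label{lem:embed}
Suppose that there is a $(t,b)$-gap instance of length $R$, with $b\le\Lambda$ and $20R\log b\le\Lambda$. Then there is a norm for which every $t$-threshold rule has distortion at least $b/42$.
\end{lemma}

\begin{proof}
Let $B\coloneqq b^2$ and $s_j\coloneqq B^{2j}$. Then $\sum_js_j\le2b^{4R}\le2\cdot2^{\Lambda/5}\le\sqrt k$, so \eqref{eq:sizes} holds. Write $\mathrm{top}_s(x)$ for the sum of the $s$ largest absolute entries of $x$, and define
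\[
\norm x\coloneqq\max\Big\{\norm x_\infty,\ \max_{\alpha\in\mathcal A}\sum_{j=1}^R\alpha_jB^{-j}\,\mathrm{top}_{s_j}(x)\Big\}.
\]
This is a normalized monotone symmetric norm. Since $B^{-j}\mathrm{top}_{s_j}(x(z))\ge z_j$, we have $\norm{x(z)}\ge G(z)$, and so $\psi_1(k)\ge1/2$.

Let $Z$ be a random subset of $[k]$ of size $r$, and let $\delta_j$ be the fraction of group $j$ that lies in $Z$. The groups before $j$ have total value at most $2B^{j-1}$. The entries in later groups are at most $B^{-j-1}$, and so are those in group $j$ when $z_j=0$. Hence
\[
B^{-j}\,\mathrm{top}_{s_j}\big(x(z)^Z\big)\le z_j\delta_j+\frac3B .
\]
The variable $\delta_j$ has mean $r/k$ and variance at most $1/(4s_j)$, so $\E\sum_j|\delta_j-r/k|\le\frac12\sum_jB^{-j}\le1/B$. Together with $\norm{x(z)}_\infty\le1/B$, this gives
\[
\psi_\iota(r)\le\frac rk\,\E_{\mu_\iota}[G]+\frac4B .
\]
Apply Lemma~\ref{lem:districts} with $M=b$. We have $A\le13/b+4/b+1/b+4/b^2\le20/b$ and $k^{-1/4}\le1/\Lambda\le1/b$, which proves the claim.
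\end{proof}

It remains to construct short gap instances. We give one construction for each regime.

\medskip
\noindent{\bf Few thresholds.}
The first construction makes a string with a single one look like the zero string. It is a variant of the dual polynomial of \citet{Spa08}, with nodes chosen so that the expected weight is bounded. Here the \emph{weight} $|z|$ is the number of ones in $z$.

\begin{lemma}\label{lem:or}
For all integers $g\ge2$, $t\ge1$, and $R\ge2gt^2$, there are permutation-invariant $t$-indistinguishable distributions $\mu_0,\mu_1$ on $\{0,1\}^R$ with the following property. For $\iota\in\{0,1\}$, the weight under $\mu_\iota$ is always either equal to $\iota$ or at least $g$, and its expectation is at most $13$.
\end{lemma}

\begin{proof}
Let $X\coloneqq\{0,1,g\}\cup\{2gi^2:i\in[t]\}$ and $\lambda(x)\coloneqq\prod_{y\in X\setminus\{x\}}(x-y)^{-1}$ for $x\in X$. By Lagrange interpolation, $\sum_x\lambda(x)x^r=0$ for $0\le r\le t$. The signs of $\lambda$ alternate along $X$.

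Under $\mu_0$, choose the weight with probability proportional to $|\lambda|$ among the nodes where $\lambda$ has the sign of $\lambda(0)$. Under $\mu_1$, do the same with the other nodes. In both cases, choose a uniformly random string of that weight. The two weight distributions have equal moments up to order $t$. The probability that $r$ given bits are all ones is the expectation of a polynomial of degree $r$ in the weight, so $\mu_0$ and $\mu_1$ are $t$-indistinguishable. Their supports are as claimed.

Under $\mu_0$, a weight $x\ne0$ has probability at most
\[
\Big|\frac{\lambda(x)}{\lambda(0)}\Big|=\prod_{y\in X\setminus\{0,x\}}\frac y{|x-y|}.
\]
For $x=g$, this equals $\frac1{g-1}\prod_{i\le t}(1-\frac1{2i^2})^{-1}\le6/g$. For $x=2gi^2$, it equals
\[
\frac1{x-1}\cdot\frac1{2i^2-1}\cdot\frac{2(t!)^2}{(t-i)!\,(t+i)!}\le\frac4{xi^2}.
\]
The expected weight under $\mu_0$ is therefore at most $6+4\sum_{i\ge1}i^{-2}<13$. It is the same under $\mu_1$.
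\end{proof}

Take $g=b$, and let $\mathcal A$ be the standard basis, so that $G(z)=\max_jz_j$. Markov's inequality gives the following.

\begin{corollary}\label{cor:gap1}
For all $t\ge1$ and $b\ge2$, there is a $(t,b)$-gap instance of length $2bt^2$.
\end{corollary}

\noindent{\bf Many thresholds.}
For the exponent $2/3$ we need length about $tb^{3/2}$. We begin with two distributions that are a constant relative distance apart, and gain a factor $\sqrt b$ in the degree by hiding each bit in one of $b$ positions. Let $\Sigma\coloneqq\{0,1\}\times[b]$. For $y\in\Sigma^v$, let $\mathbf e(y)\in\{0,1\}^{[v]\times\Sigma}$ have ones exactly at the coordinates $(i,y_i)$.

\begin{lemma}\label{lem:hidden}
There is an absolute constant $c>0$ such that, for all $b\ge2$ and $v\ge1$, there are distributions $\rho_0,\rho_1$ on $\Sigma^v$ with the following properties.
\begin{enumerate}
\item Every string in the support of $\rho_0$ differs from every string in the support of $\rho_1$ in at least $v/4$ positions.
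\item If $f\colon\{0,1\}^{[v]\times\Sigma}\to[-1,1]$ has degree at most $cv\sqrt b$, then $|\E_{\rho_1}f(\mathbf e(y))-\E_{\rho_0}f(\mathbf e(y))|\le2^{-v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathrm H$ be the binary entropy function. By the Gilbert--Varshamov bound, there is a code in $\{0,1\}^v$ with distance at least $v/4$ and at least $2^{(1-\mathrm H(1/4))v}>2^{0.18v}$ words. There are at most $2^{\mathrm H(1/40)v}<2^{0.17v}$ multilinear monomials of degree at most $v/40$. Hence some non-zero signed measure on the code annihilates all of them. Its positive and negative parts, after normalization, are $(v/40)$-indistinguishable distributions $\alpha_0,\alpha_1$ with disjoint supports. To sample from $\rho_\iota$, draw $x\sim\alpha_\iota$ and let $y_i=(x_i,a_i)$, where the $a_i\in[b]$ are independent and uniform. The first property follows.

Let $g\coloneqq52\cdot24^{80}$ and $q\coloneqq\lfloor\sqrt{b/(2g)}\rfloor$. On $\{0,1\}^b$, let $U$ be the uniform distribution on strings of weight one, and let $\delta$ be the point mass at zero. We claim that
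\[
U=\delta+\chi+\omega,\qquad\norm\chi_1\le2,\qquad\norm\omega_1\le24^{-80},
\]
for signed measures $\chi,\omega$ such that $\chi$ annihilates all functions of degree at most $q$. If $q=0$, take $\chi=U-\delta$. Otherwise take $\chi=\mu_1-\mu_0$ from Lemma~\ref{lem:or}, with $q$ and $b$ in place of $t$ and $R$. By Markov's inequality, $\norm{U-\mu_1}_1$ and $\norm{\delta-\mu_0}_1$ are both at most $26/g$, which proves the claim.

Given $x$, the distribution of $\mathbf e(y)$ is a product of $v$ copies of $U$. The $i$-th copy occupies the half $\{i\}\times\{x_i\}\times[b]$ of block $i$, and the other half of the block is zero. Expand this product into $3^v$ terms by choosing one of $\delta,\chi,\omega$ in each block. Consider the contribution of one term to $\E_{\rho_1}f-\E_{\rho_0}f$, with $c\coloneqq1/(81\sqrt{2g})$.
\begin{itemize}
\item If at most $v/40$ factors differ from $\delta$, the term depends on at most $v/40$ bits of $x$. Its contribution is zero because $\alpha_0$ and $\alpha_1$ are indistinguishable.
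\item Suppose that at least $v/80$ factors equal $\chi$. The degree of $f$ is less than $(q+1)v/80$, so every monomial of $f$ has degree at most $q$ in one of these blocks. The contribution is again zero.
\item Otherwise, more than $v/80$ factors equal $\omega$, and the contribution has absolute value at most $2\cdot2^v\cdot24^{-v}$.
\end{itemize}
The total is at most $2\cdot6^v\cdot24^{-v}\le2^{-v}$.
\end{proof}

We now reduce the agreement between the two supports from $3/4$ to $O(1/b)$, by adding scrambled symbols of several independent strings. Addition is a bijection in each argument. As a result, a bounded polynomial of the output remains a bounded polynomial of each single input, and the factor $\sqrt b$ is preserved.

\begin{lemma}\label{lem:gap2}
For all $t\ge1$ and $b\ge2$, there is a $(t,b)$-gap instance of length $O(tb^{3/2}\log^2b+b^2\log^3b)$.
\end{lemma}

\begin{proof}
Set
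\[
r\coloneqq\lceil\log_{4/3}b\rceil,\qquad
v\coloneqq\Big\lceil\frac t{c\sqrt b}+\log(rb)\Big\rceil,\qquad
\theta\coloneqq brv\lceil\log(2b)\rceil,
\]
and take $\rho_0,\rho_1$ from Lemma~\ref{lem:hidden}. For each $j\in[\theta]$ and $l\in[r]$, independently choose a uniformly random index $i_{j,l}\in[v]$ and a uniformly random bijection $\pi_{j,l}\colon\Sigma\to\Z_{2b}$. For a tuple $\mathbf y=(y^1,\dots,y^r)$ of strings in $\Sigma^v$, let
\[
\sigma_j(\mathbf y)\coloneqq\sum_{l=1}^r\pi_{j,l}\big(y^l_{i_{j,l}}\big)\in\Z_{2b}.
\]
Let $z(\mathbf y)\in\{0,1\}^{[\theta]\times\Z_{2b}}$ have ones exactly at the coordinates $(j,\sigma_j(\mathbf y))$. Its length $R=2b\theta$ is as claimed.

We first establish the gap. Fix $\mathbf y\in(\operatorname{supp}\rho_1)^r$ and $\mathbf y'\in(\operatorname{supp}\rho_0)^r$. For a given $j$, all $r$ pairs of sampled symbols coincide with probability at most $(3/4)^r\le1/b$. If some pair differs, the difference of its two images is uniform on $\Z_{2b}\setminus\{0\}$ and independent of the other bijections. Hence
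\[
\Pr[\sigma_j(\mathbf y)=\sigma_j(\mathbf y')]\le\frac1b+\frac1{2b-1}\le\frac2b .
\]
These events are independent across $j$. By the Chernoff bound, at least $12\theta/b$ of them occur with probability at most $2^{-12\theta/b}$. There are at most $(2b)^{2rv}\le2^{2\theta/b}$ pairs $(\mathbf y,\mathbf y')$. We can therefore fix the indices and bijections so that $\langle z(\mathbf y),z(\mathbf y')\rangle\le12\theta/b$ for all such pairs.

Let $\mathcal A\coloneqq\{z(\mathbf y)/\theta:\mathbf y\in(\operatorname{supp}\rho_1)^r\}$. Let $\nu_\iota$ be the distribution of $z(\mathbf y)$ when $y^1,\dots,y^r$ are independent samples from $\rho_\iota$. Then $G=1$ on the support of $\nu_1$, and $G\le12/b$ on the support of $\nu_0$.

We next show that $\nu_0$ and $\nu_1$ are almost indistinguishable. Let $f\colon\{0,1\}^R\to[-1,1]$ have degree at most $t$. Fix $l$ and all strings other than $y^l$. Every coordinate $(j,a)$ of $z(\mathbf y)$ is then a copy of one fixed coordinate of $\mathbf e(y^l)$, namely
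\[
\Big(i_{j,l},\ \pi_{j,l}^{-1}\Big(a-\sum_{l'\ne l}\pi_{j,l'}\big(y^{l'}_{i_{j,l'}}\big)\Big)\Big).
\]
Thus $f(z(\mathbf y))=f'(\mathbf e(y^l))$, where $f'$ arises from $f$ by substituting a variable for each variable. The function $f'$ has degree at most $t\le cv\sqrt b$ and takes values in $[-1,1]$ on its entire cube. By Lemma~\ref{lem:hidden}, switching the distribution of $y^l$ from $\rho_0$ to $\rho_1$ changes the expectation by at most $2^{-v}$. Switching the strings one at a time gives
\[
|\E_{\nu_1}f-\E_{\nu_0}f|\le r2^{-v}\le\frac1b .
\]

Finally, we remove this error. By the Hahn--Banach theorem, there is a signed measure $\xi$ with $\norm\xi_1\le1/b$ such that $\int f\,d\xi=\E_{\nu_1}f-\E_{\nu_0}f$ for every $f$ of degree at most $t$. Taking $f=1$ shows that its positive and negative parts $\xi_+$ and $\xi_-$ have the same mass $\varepsilon\le1/(2b)$. The distributions
\[
\mu_1\coloneqq\frac{\nu_1+\xi_-}{1+\varepsilon},\qquad\mu_0\coloneqq\frac{\nu_0+\xi_+}{1+\varepsilon}
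\]
are $t$-indistinguishable. Since $0\le G\le1$, they satisfy $\E_{\mu_1}[G]\ge1/2$ and $\E_{\mu_0}[G]\le13/b$.
\end{proof}

The two constructions together cover all values of $t$.

\begin{theorem}\label{thm:lower}
For all $k,t\ge1$ and $m\ge k^2$, there is a norm for which every $t$-threshold rule has distortion $\Omega(\Gamma/\log^2(2\Gamma))$ in large electorates.
\end{theorem}

\begin{proof}
Let $c'\le1/120$ be a sufficiently small absolute constant. We may assume that $\Gamma$, and hence $k$, exceeds a sufficiently large constant. Let $b\coloneqq\lfloor c'\Gamma/\log^2\Gamma\rfloor$. Then $2\le b\le\Lambda$ and $\log b\le\log\Gamma$. By Lemma~\ref{lem:embed}, it suffices to find a $(t,b)$-gap instance with $20R\log b\le\Lambda$.
\begin{itemize}
\item If $t\le\Lambda^{1/4}$, then $\Lambda/t^2\ge(\Lambda/t)^{2/3}$ and $\Gamma\le3\Lambda/t^2$. The instance of Corollary~\ref{cor:gap1} has
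\[
20R\log b=40bt^2\log b\le40c'\Gamma t^2\le\Lambda.
\]
\item If $t>\Lambda^{1/4}$, then $\Gamma\le3(\Lambda/t)^{2/3}\le3\sqrt\Lambda$. The instance of Lemma~\ref{lem:gap2} has
\[
R\log b=O\big(tb^{3/2}\log^3\Gamma+b^2\log^4\Gamma\big)=O\big(c't\Gamma^{3/2}+c'\Gamma^2\big)=O(c'\Lambda),
\]
which is at most $\Lambda/20$ when $c'$ is small enough.\qedhere
\end{itemize}
\end{proof}

The bound of Theorem~\ref{thm:lower} is $O(1)$ only if $t=\Omega(\Lambda)$. Together with Corollary~\ref{cor:ends}, this determines the cost of constant distortion.

\begin{corollary}
In large electorates with $m\ge k^2$, the number of thresholds per voter that is necessary and sufficient for constant distortion under every norm is $\Theta(\Lambda)$.
\end{corollary}

\section{\texorpdfstring{$\ell_p$}{lp} Utility}\label{sec:lp}
The norms in Theorem~\ref{thm:lower} were designed to be difficult. We now study the $\ell_p$ norms, for $1<p<\infty$. Throughout this section, $\gamma\coloneqq(p-1)/p^2$.

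\subsection{Upper Bound}
To exploit the structure of $\ell_p$, we need a low-degree score that is also submodular. We build it from a concave polynomial that approximates the indicator of a positive count.

\begin{lemma}\label{lem:concave}
For every integer $q\ge1$, there is a polynomial $\varphi$ of degree at most $3q$, with $\varphi(0)=0$ and $\varphi(1)=1$, that is concave, non-decreasing, and at most $46$ on $[0,q^2]$. For $q=1$ we may take $\varphi(x)=x$.
\end{lemma}

\begin{proof}
We use a Jackson-type kernel. For $y=q^2\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, let
\[
\kappa(y)\coloneqq\Big(\frac{\sin(q\vartheta)}{q\sin\vartheta}\Big)^6 .
\]
This is a polynomial in $y$ of degree $3(q-1)$, and $0\le\kappa(y)\le\min\{1,y^{-3}\}$. If $y\le1$, then $q\vartheta\le\pi/2$, so $\kappa(y)\ge(2/\pi)^6$. On $[0,q^2]$, define
\[
\tilde\varphi(x)\coloneqq\int_0^{q^2}\min\{x,y\}\,\kappa(y)\,dy.
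\]
This function vanishes at zero and is concave and non-decreasing. It is a polynomial of degree at most $3q$, because $\tilde\varphi''=-\kappa$. We have $\tilde\varphi(1)\ge(2/\pi)^6/2$ and $\tilde\varphi\le1/2+\int_1^\infty y^{-2}dy=3/2$. Since $3(\pi/2)^6<46$, we can take $\varphi=\tilde\varphi/\tilde\varphi(1)$.
\end{proof}

It is convenient to round the utilities slightly differently. Let
\[
\tilde u(c)\coloneqq\Big(\sum_{j\in\J}2^{-(j+1)p}\,\ones[u(c)\ge2^{-j}]\Big)^{1/p},\qquad F(u,W)\coloneqq\norm{\tilde u^W}_p .
\]
The value $\tilde u(c)$ is at most $u'(c)$ and at least the largest term in the definition of $u'(c)$. Hence Lemma~\ref{lem:round} applies to $\tilde u$.

\begin{lemma}\label{lem:lpscore}
There are a number $1\le\Delta=O((1+\Lambda/t^2)^{1-1/p})$ and a $(t,O(\sqrt k\log m))$-estimable score $P$ such that, for every $u$, the following hold on all subsets of $\C$: the function $P(u,\cdot)$ is monotone and submodular, the function $P(u,\cdot)-F(u,\cdot)$ is monotone, and $0\le P(u,W)\le\Delta F(u,W)$ whenever $|W|\le k$.
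\end{lemma}

\begin{proof}
Let $q$ be the largest positive integer with $3q\le t$ and $q^2\le\Lambda/4$, or $q=1$ if there is none. Put $s\coloneqq q^2$. Then $\Lambda/s=O(1+\Lambda/t^2)$ and $4^s=O(\sqrt k)$, and the polynomial $\varphi$ of Lemma~\ref{lem:concave} has degree at most $t$. Divide $\J$ into blocks of $s$ consecutive levels, where the last block may be shorter.

Let $\zeta_j\coloneqq2^{-(j+1)p}N_j=\norm{h_j}_p^p$ and $\zeta(S)\coloneqq\sum_{j\in S}\zeta_j$, so that $F=\zeta(\J)^{1/p}$. By a change of variables, there is a constant $c_p>0$ with
\begin{equation}\label{eq:integral}
c_p\int_0^\infty(1-e^{-\lambda x})\,\lambda^{-1-1/p}\,d\lambda=x^{1/p}\qquad\text{for all }x\ge0 .
\end{equation}
Given $\lambda$, let the $Y_j$ be independent Bernoulli variables with means $1-e^{-\lambda\zeta_j}$. Define
\[
Q_S\coloneqq c_p\int_0^\infty\E\Big[\varphi\Big(\sum_{j\in S}Y_j\Big)\Big]\lambda^{-1-1/p}\,d\lambda,
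\qquad P\coloneqq\sum_{\text{blocks }S}Q_S .
\]
The expression $\varphi(\sum_{j\in S}Y_j)$ is a linear combination of products $\prod_{j\in T}Y_j$ with $1\le|T|\le t$. Each product yields a convergent integral that depends only on $(N_j)_{j\in T}$, so $Q_S$ has degree at most $t$. By Lemma~\ref{lem:concave} and \eqref{eq:integral},
\[
0\le Q_S\le46\,\zeta(S)^{1/p}\le46\norm{h(S)}_p .
\]
Estimability now follows from Lemma~\ref{lem:degree}.

Suppose that $|W|\le k$ and $F>0$. At most $\Lambda/s+2$ blocks meet $\{j_0,\dots,j_0+\Lambda\}$. By H\"older's inequality, the sum of $\zeta(S)^{1/p}$ over these blocks is at most $(\Lambda/s+2)^{1-1/p}F$. By \eqref{eq:tail}, the sum over later blocks is at most $2^{-j_0-1}\le F$. Hence $P\le\Delta F$ with $\Delta\coloneqq92(\Lambda/s+2)^{1-1/p}$.

For the remaining properties, we couple the variables $Y_j$ across all sets $W$. Given $\lambda$, mark each pair $(c,j)$ with $u(c)\ge2^{-j}$ independently with probability $1-\exp(-\lambda2^{-(j+1)p})$. Let $Y_j(W)$ indicate that some pair $(c,j)$ with $c\in W$ is marked. For fixed marks, $\sum_{j\in S}Y_j(W)$ is a coverage function with values in $[0,q^2]$. Composing it with the concave non-decreasing function $\varphi$ gives a monotone submodular function. Thus $P$ is monotone and submodular. By \eqref{eq:integral}, $P-F$ is a non-negative mixture of the functions
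\[
W\mapsto\sum_S\varphi\Big(\sum_{j\in S}Y_j(W)\Big)-\ones\Big[\sum_{j\in\J}Y_j(W)>0\Big].
\]
Each of these is monotone, because $\varphi$ is non-decreasing with $\varphi(0)=0$ and $\varphi(1)=1$.
\end{proof}

The argument of Theorem~\ref{thm:upper} would now give distortion $O(\Delta)$. We obtain $O(\Delta^{1/p})$ by adding a best-representative term to the score and using the fact that no omitted candidate has a large marginal contribution.

\begin{theorem}\label{thm:lpupper}
For $\ell_p$ utility with $1<p<\infty$, every $k\in[m]$, and every $t\ge1$, there is a one-round $t$-threshold rule with distortion $O((1+\Lambda/t^2)^{\gamma})$ in large electorates.
\end{theorem}

\begin{proof}
Let
\[
\best(u,W)\coloneqq\sum_{j\in\J}2^{-j-1}\ones[N_j>0]=\norm{(u')^W}_\infty,
\]
and let $\Psi\coloneqq P+\Delta\cdot\best$, with $P$ and $\Delta$ from Lemma~\ref{lem:lpscore}. The score $\Psi$ is monotone and submodular, and $\Psi(W)\le2\Delta\,\sw(W)$ for $|W|\le k$. Since $\Delta=O(\Lambda)=O(\sqrt k)$, applying Lemma~\ref{lem:degree} to the terms of $\best$ shows that $\Psi$ is $(t,O(\sqrt k\log m))$-estimable.

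The rule starts with the empty set. In each of $k$ steps, it adds the candidate that maximizes the estimate $\sum_i\widehat\Psi_i$ of the enlarged set. Let $W$ be the result. Condition on the event of Lemma~\ref{lem:sample} with $\varepsilon\coloneqq1/(144k)$, which has probability at least $1/2$.

Fix $c\notin W$. By submodularity, every step increases $\Psi$ by at least $\Psi(W\cup\{c\})-\Psi(W)-2\varepsilon\,\opt$. The $k$ increases sum to $\Psi(W)$. With $X\coloneqq\sw(W)+\opt/(144\Delta)$, it follows that
\begin{equation}\label{eq:marginal}
\sum_{c\in W^*\setminus W}\big(\Psi(W\cup\{c\})-\Psi(W)\big)\le\Psi(W)+2k\varepsilon\,\opt\le2\Delta X .
\end{equation}
For each voter $i$, define
\[
a_i\coloneqq F(u_i,W),\qquad b_i\coloneqq\best(u_i,W^*),\qquad g_i\coloneqq\sum_{c\in W^*\setminus W}\big(F(u_i,W\cup\{c\})-a_i\big).
\]
Clearly $\sum_ia_i\le X$. Since $P-F$ is monotone, \eqref{eq:marginal} gives $\sum_ig_i\le2\Delta X$. Since $\best$ is monotone and submodular and has coefficient $\Delta$ in $\Psi$, it also gives $\sum_ib_i\le\best(W)+2X\le3X$.

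For $c\in W^*\setminus W$, we have $F(u_i,W\cup\{c\})\le a_i+b_i$. By the mean value theorem,
\[
\tilde u_i(c)^p=F(u_i,W\cup\{c\})^p-a_i^p\le p\,(a_i+b_i)^{p-1}\big(F(u_i,W\cup\{c\})-a_i\big).
\]
Summing over $c$ gives $F(u_i,W^*)\le a_i+(pg_i)^{1/p}(a_i+b_i)^{1-1/p}$. We now sum over the voters and use Lemma~\ref{lem:round}, H\"older's inequality, and $p^{1/p}\le2$:
\[
\frac\opt8\le X+2(2\Delta X)^{1/p}(4X)^{1-1/p}\le9\Delta^{1/p}X .
\]
Hence $\sw(W)\ge\opt/(144\Delta^{1/p})$. The distortion is $O(\Delta^{1/p})=O((1+\Lambda/t^2)^\gamma)$.
\end{proof}

\subsection{Lower Bound}
Under $\ell_p$ utility, a rule does gain from spreading its seats over the districts. Accounting for this gain produces the same exponent $\gamma$.

\begin{theorem}\label{thm:lplower}
For $\ell_p$ utility with $1<p<\infty$ and $m\ge k^2$, every $t$-threshold rule has distortion $\Omega((\Lambda/(t^2\log(2\Lambda)))^\gamma)$ in large electorates.
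\end{theorem}

\begin{proof}
We may assume that $k$ is sufficiently large. Let
\[
B\coloneqq\Lambda^2,\qquad R\coloneqq\Big\lfloor\frac\Lambda{10p\log\Lambda}\Big\rfloor,\qquad g\coloneqq\Big\lfloor\frac R{2t^2}\Big\rfloor .
\]
Then $\Lambda/(t^2\log\Lambda)\le20p(g+1)$, and $(20p)^\gamma=O(1)$ uniformly in $p$. It therefore suffices to prove a bound of $\Omega(g^\gamma)$ when $g\ge2$.

Let $s_j\coloneqq\lceil B^{pj}\rceil\le2B^{pj}$. Then $\sum_js_j\le4B^{pR}\le4\cdot2^{\Lambda/5}\le\sqrt k$, so \eqref{eq:sizes} holds. Group $j$ contributes between $1$ and $2$ to $\norm{x(z)}_p^p$ if $z_j=1$, and at most $2B^{-p}$ otherwise. Since $R/B\le1/g$,
\[
|z|^{1/p}\le\norm{x(z)}_p\le2|z|^{1/p}+\frac2g .
\]
Take $\mu_0,\mu_1$ from Lemma~\ref{lem:or}. Under $\mu_1$ we have $1\le|z|^{1/p}\le|z|$, and under $\mu_0$ we have $|z|^{1/p}\le g^{1/p-1}|z|$. By Jensen's inequality, restricting a vector to a random set of $r$ of its $k$ coordinates multiplies its $\ell_p$ norm by at most $(r/k)^{1/p}$ in expectation. Hence
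\[
\psi_1(k)\ge1,\qquad\psi_1(r)\le28\,(r/k)^{1/p},\qquad\psi_0(r)\le28\,g^{1/p-1}(r/k)^{1/p}.
\]
Apply Lemma~\ref{lem:districts} with $M\coloneqq\lfloor g^{1-1/p}\rfloor\in[\Lambda]$. Since $\sum_a(k_a/k)^{1/p}\le M^{1-1/p}$, we have $A\le56M^{-1/p}$. Also $k^{-1/4}\le1/\Lambda\le M^{-1/p}$. The distortion is thus at least $M^{1/p}/57\ge g^\gamma/114$.
\end{proof}

\begin{corollary}
Fix $1<p<\infty$. In large electorates with $m\ge k^2$, constant distortion for $\ell_p$ utility is achievable with $O(\sqrt\Lambda)$ thresholds per voter. It requires $\Omega(\sqrt{\Lambda/\log(2\Lambda)})$ thresholds, where this last constant depends on $p$ and on the target distortion.
\end{corollary}

\section{Conclusion and Open Problems}
In large electorates, independent random thresholds replace the polynomial dependence of distortion on $m$ by an at most logarithmic dependence on $k$. For $m\ge k^2$, we determined the remaining tradeoff up to powers of $\log\log k$, for the worst-case norm and for each $\ell_p$ norm. Constant distortion then takes one threshold for OWA utility, roughly $\sqrt{\log k}$ thresholds for $\ell_p$ utility with fixed $1<p<\infty$, and $\Theta(\log k)$ thresholds for the worst-case norm. Our rules use one round while our lower bounds allow full interaction, so in these cases adaptivity gains at most the lower-order factors that separate the bounds.

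These factors remain open, and we have not optimized the constants. The bound on the number of voters is probably far from the best possible, and it would be valuable to know how the distortion behaves when $n$ is smaller than $m$. Our lower bounds use $m\ge k^2$ for the districts and the padding. Some such condition is needed, because a uniformly random committee has distortion at most $m/k$ \citep{LNV26}. Finally, one may ask for a quantity that characterizes the optimal distortion of each individual norm. Theorem~\ref{thm:lpupper} indicates that it must reflect both the low-degree approximations of the norm and the value of a random part of a committee.

\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(1992)]{ABNNR92}
N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~M. Roth.
Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs.
\emph{IEEE Transactions on Information Theory}, 38(2), 1992.

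\bibitem[Anshelevich et~al.(2021)]{AFSV21}
E.~Anshelevich, A.~Filos-Ratsikas, N.~Shah, and A.~A. Voudouris.
Distortion in social choice problems: The first 15 years and beyond.
In \emph{IJCAI}, 2021.

\bibitem[Barvinok(2003)]{Bar03}
A.~Barvinok.
Approximating a norm by a polynomial.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, 2003.

\bibitem[Beals et~al.(2001)]{BBCMW01}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf.
Quantum lower bounds by polynomials.
\emph{Journal of the ACM}, 48(4), 2001.

\bibitem[Benad\`e et~al.(2021)]{BNPS21}
G.~Benad\`e, S.~Nath, A.~D. Procaccia, and N.~Shah.
Preference elicitation for participatory budgeting.
\emph{Management Science}, 67(5), 2021.

\bibitem[Bhaskar et~al.(2018)]{BDG18}
U.~Bhaskar, V.~Dani, and A.~Ghosh.
Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections.
In \emph{AAAI}, 2018.

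\bibitem[Bhaskar et~al.(2026)]{BKP26}
U.~Bhaskar, G.~Kumar, and S.~Pyne.
Near optimal bounds on distortion with probabilistic cardinal information.
arXiv:2612.18390, 2026.

\bibitem[Bogdanov et~al.(2016)]{BIVW16}
A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson.
Bounded indistinguishability and the complexity of recovering secrets.
In \emph{CRYPTO}, 2016.

\bibitem[Bun and Thaler(2022)]{BT22}
M.~Bun and J.~Thaler.
Approximate degree in classical and quantum computing.
\emph{Foundations and Trends in Theoretical Computer Science}, 15(3--4), 2022.

\bibitem[Chakrabarty and Swamy(2019)]{CS19}
D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems.
In \emph{STOC}, 2019.

\bibitem[D\"urr et~al.(2006)]{DHHM06}
C.~D\"urr, M.~Heiligman, P.~H{\o}yer, and M.~Mhalla.
Quantum query complexity of some graph problems.
\emph{SIAM Journal on Computing}, 35(6), 2006. See Section~3 of arXiv:quant-ph/0401091.

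\bibitem[Ge et~al.(2026)]{GHKV26}
L.~Ge, D.~Halpern, G.~Kehne, and Y.~Vorobeychik.
Linear social choice with few queries: A moment-based approach.
arXiv:2603.19510, 2026.

\bibitem[Halpern et~al.(2023)]{HKPTW23}
D.~Halpern, G.~Kehne, A.~D. Procaccia, J.~Tucker-Foltz, and M.~W\"uthrich.
Representation with incomplete votes.
In \emph{AAAI}, 2023.

\bibitem[Halpern et~al.(2024)]{HHT24}
D.~Halpern, S.~Hossain, and J.~Tucker-Foltz.
Computing voting rules with elicited incomplete votes.
In \emph{EC}, 2024. arXiv:2402.11104.

\bibitem[Kaniewski et~al.(2015)]{KLW15}
J.~Kaniewski, T.~Lee, and R.~de~Wolf.
Query complexity in expectation.
In \emph{ICALP}, 2015.

\bibitem[Latifian et~al.(2026)]{LNV26}
M.~Latifian, M.~Nilipour, and A.~A. Voudouris.
The distortion of threshold approval multiwinner voting.
arXiv:2610.13725, 2026.

\bibitem[Linial and Nisan(1990)]{LN90}
N.~Linial and N.~Nisan.
Approximate inclusion-exclusion.
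\emph{Combinatorica}, 10(4), 1990.

\bibitem[Lozanovskii(1969)]{Loz69}
G.~Ya. Lozanovskii.
On some Banach lattices.
\emph{Siberian Mathematical Journal}, 10, 1969.

\bibitem[Mandal et~al.(2019)]{MPSW19}
D.~Mandal, A.~D. Procaccia, N.~Shah, and D.~P. Woodruff.
Efficient and thrifty voting by any means necessary.
In \emph{NeurIPS}, 2019.

\bibitem[Mandal et~al.(2020)]{MSW20}
D.~Mandal, N.~Shah, and D.~P. Woodruff.
Optimal communication-distortion tradeoff in voting.
In \emph{EC}, 2020.

\bibitem[Nisan and Szegedy(1994)]{NS94}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
\emph{Computational Complexity}, 4, 1994.

\bibitem[Patton et~al.(2023)]{PRS23}
K.~Patton, M.~Russo, and S.~Singla.
Submodular norms with applications to online facility location and stochastic probing.
In \emph{APPROX}, 2023. arXiv:2310.04548.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
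A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{Cooperative Information Agents}, 2006.

\bibitem[\v{S}palek(2008)]{Spa08}
R.~\v{S}palek.
A dual polynomial for OR.
arXiv:0803.4516, 2008.

\end{thebibliography}
\end{document}
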